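# Large deviations for the multivariate runs test

Claude

*Autonomous unpublished manuscript*

**Abstract.** Take independent samples of sizes $m$ and $n$ from arbitrary densities $f$ and $g$ on $\mathbb R^d$, and let $R_{m,n}$ count the edges of the pooled minimal spanning tree that have one end in each sample. Henze and Penrose found the almost sure limit $\rho$ of $R_{m,n}/(m+n)$ when $m/(m+n)\to p\in(0,1)$. Under the same hypotheses we prove a full large deviation principle. Its rate function is determined by integrals of a single function of $f$ and $g$ whose form depends only on $d$. The rate at $t$ is at least $(t-\rho)^2/80$ in every dimension, and it is distribution-free when $f=g$. For distinct densities that are not mutually singular, we obtain the exact exponent of the type II error of the Friedman–Rafsky test at a fixed level.

## 1. Introduction and results

Let $X_1,X_2,\dots$ and $Y_1,Y_2,\dots$ be independent random points of $\mathbb R^d$, the $X_i$ with density $f$ and the $Y_j$ with density $g$. We consider testing $H_0\colon f=g$ from the samples $\mathscr X_m=\{X_1,\dots,X_m\}$ and $\mathscr Y_n=\{Y_1,\dots,Y_n\}$.

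As in [10], a finite subset of $\mathbb R^d$ is called *nice* if no two of its pairs are at the same distance. Such a set $S$ has a unique Euclidean minimal spanning tree (MST), written $\mathscr T(S)$. For disjoint $S,T$ with nice union, let $R(S,T)$ be the number of edges of $\mathscr T(S\cup T)$ with one end in each set. The *multivariate runs test* of Friedman and Rafsky [9] rejects $H_0$ when
$$R_{m,n}=R(\mathscr X_m,\mathscr Y_n)$$
is small. For $d=1$ it is the Wald–Wolfowitz test [16].

Put $N=m+n$. In the *usual limiting regime*, $d$, $f$ and $g$ are fixed, $N\to\infty$ and $m/N\to p\in(0,1)$. Write $q=1-p$ and $r=2pq$. Henze and Penrose [10] proved that
$$\frac{R_{m,n}}N\to\rho:=2pq\int\frac{fg}{pf+qg}\,dx\qquad\text{almost surely.}\tag{1}$$
Since $\rho<r$ unless $f=g$ almost everywhere, the test is consistent. They also proved that under $H_0$ the variable $N^{-1/2}(R_{m,n}-2mn/N)$ has a normal limit with variance $\sigma_d^2=r(r+\frac12\tau_d(1-2r))$. Here $\tau_d$ is the variance of the degree of a typical vertex in the minimal spanning forest of a homogeneous Poisson process.

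The limit (1) was later carried over to other graphs [2]. Bhattacharya showed that the test has Pitman efficiency zero [3], and found a normal limit under alternatives after conditional centering [4]. For Hölder densities on a cube, Sekeh, Noshad, Moon and Hero [13] gave a bound on the bias and a concentration inequality, both depending on $d$. For arbitrary densities, Lemma 1 of [10] and the bounded differences inequality [11] give
$$P(|R_{m,n}-ER_{m,n}|\ge\varepsilon N)\le2\exp\big(-N\varepsilon^2/(2K_d^2)\big).\tag{2}$$
Here $K_d$ is the maximal degree of an MST in $\mathbb R^d$, which grows exponentially with $d$. To our knowledge, the true exponential rate in (1) has not been determined. We find it for all $f$ and $g$, and show that it stays bounded away from zero as $d$ grows.

A *labeling* $\omega$ of a tree $\mathscr T$ gives each vertex the label 1 or 2. Let $n_i(\omega)$ be the number of vertices labeled $i$, and $R(\omega)$ the number of edges whose ends have different labels. For $\theta\in\mathbb R$ and $\alpha,\beta\ge0$ set
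$$Z(\mathscr T;\theta,\alpha,\beta)=\sum_\omega\alpha^{n_1(\omega)}\beta^{n_2(\omega)}e^{\theta R(\omega)},$$
with $0^0=1$. Let $\mathscr T_k$ be the MST of $k$ independent uniform points of $[0,1]^d$. We show in Section 2 that the limit
$$\Psi_d(\theta,\alpha,\beta)=\lim_{k\to\infty}\big(EZ(\mathscr T_k;\theta,\alpha,\beta)\big)^{1/k}\tag{3}$$
exists. Two cases are explicit:
$$\Psi_1(\theta,\alpha,\beta)=\frac{\alpha+\beta+\sqrt{(\alpha-\beta)^2+4\alpha\beta e^{2\theta}}}2,\qquad\Psi_d(\theta,\alpha,\alpha)=\alpha(1+e^\theta).\tag{4}$$
The first is the largest eigenvalue of the transfer matrix of a path. The second holds because a labeling of a tree is specified by one label and an arbitrary set of edges across which the label changes. Now define
$$\Lambda_d(\theta)=\inf_{h\in\mathbb R}\log\int\Psi_d\big(\theta,pe^{qh}f(x),qe^{-ph}g(x)\big)\,dx,\qquad I_d(t)=\sup_{\theta\in\mathbb R}\{\theta t-\Lambda_d(\theta)\}.\tag{5}$$
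We write $\Lambda_1$ and $I_1$ for the same expressions, with the same $f$ and $g$, when $\Psi_d$ is replaced by $\Psi_1$.

**THEOREM 1.** *Let $f$ and $g$ be any densities on $\mathbb R^d$, $d\ge1$. In the usual limiting regime, $N^{-1}\log Ee^{\theta R_{m,n}}\to\Lambda_d(\theta)$ for all $\theta$. For every Borel set $B\subset\mathbb R$,*
$$-\inf_{B^\circ}I_d\le\liminf\frac1N\log P\Big(\frac{R_{m,n}}N\in B\Big)\le\limsup\frac1N\log P\Big(\frac{R_{m,n}}N\in B\Big)\le-\inf_{\bar B}I_d.\tag{6}$$

**THEOREM 2.** *For all $d$, $f$, $g$ and $p\in(0,1)$ the following hold.*

(a) *$I_d(t)\ge(t-\rho)^2/80$ for all $t$. Hence, in the usual limiting regime, for every $\varepsilon>0$,*
$$\limsup\frac1N\log P\Big(\Big|\frac{R_{m,n}}N-\rho\Big|\ge\varepsilon\Big)\le-\frac{\varepsilon^2}{80}.\tag{7}$$

(b) *$I_d(t)\le I_1(t)$ for all $t$. If $\rho>0$ and $|t-\rho|\le\rho^2/2$, then $I_1(t)\le(t-\rho)^2/\rho^2$.*

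In the next theorem, a *runs test* rejects $H_0$ if $R_{m,n}<c_{m,n}$ and accepts it if $R_{m,n}>c_{m,n}$. The critical value may depend on the data, but $|c_{m,n}/N-r|$ must be bounded by a nonrandom sequence tending to zero. This covers the test based on the normal limit and the exact permutation test, at any fixed level in $(0,1)$; see Section 4.

**THEOREM 3.** *Suppose $0<\rho<r$, that is, the two distributions are neither equal nor mutually singular. In the usual limiting regime, every runs test satisfies*
$$-\frac1N\log P(H_0\text{ is accepted})\to I_d(r),$$
*and*
$$\frac{(r-\rho)^2}{80}\le I_d(r)\le I_1(r)<-\log\int f^pg^q\,dx.\tag{8}$$
*If $d\ge2$ and $f/g$ is not almost everywhere constant on $\{fg>0\}$, then $I_d(r)<I_1(r)$.*

**THEOREM 4.** *Under $H_0$, the function $I_d$ depends only on $d$ and $p$, and*
$$I_d(t)=\frac{(t-r)^2}{2\sigma_d^2}+O(|t-r|^3)\qquad\text{as }t\to r.$$
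*If also $p=1/2$, then $I_d(t)=\log2+t\log t+(1-t)\log(1-t)$ on $[0,1]$, for every $d$.*

**REMARK 1.** The Borel–Cantelli lemma turns (7) into (1), which is not used in our proofs. In comparison with (2), the exponentially small constant $1/(2K_d^2)$ is replaced by an absolute one. By Theorem 4, no absolute constant larger than 2 is possible. Unlike (2), the bound (7) is asymptotic, and the sample size at which it takes effect may depend on $d$, $f$ and $g$.

**REMARK 2.** Put $\phi=pf+qg$ and $a=pf/\phi$ on $\{\phi>0\}$. Then $I_1$ depends on $f$ and $g$ only through the distribution of $a$ under $\phi$. If $a^*$ is the quantile function of that distribution, the densities $a^*/p$ and $(1-a^*)/q$ on $[0,1]$ give the same distribution. So $I_1(r)$ is the exponent of the Wald–Wolfowitz test in a univariate problem with the same law of the likelihood ratio. Theorem 3 says that higher dimension generally lowers the exponent. By Theorem 2, however, $I_d(r)\ge\rho^2I_1(r)/80$ in all dimensions when $r-\rho\le\rho^2/2$. For $d\ge2$ we do not have a general closed form for $\Psi_d$.

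**REMARK 3.** The last expression in (8) is the best type II error exponent among two-sample tests of fixed level, and certain kernel tests attain it; see Zhu, Chen, Chen and Yang [18]. Thus the Hodges–Lehmann efficiency of the runs test lies strictly between 0 and 1 at every alternative covered by Theorem 3.

**REMARK 4.** Seppäläinen and Yukich [14] proved large deviation principles for nearly additive functionals, including the *length* of the MST. Schreiber and Yukich [12] did so for a class of stabilizing functionals. Our approximation by independent blocks follows this line of work. The Poissonization is taken from [10], and a comparison of $R_{m,n}$ with a sum over subcubes also appears in [13]. The lower bounds on $Z$ in Section 3 adapt the Markov chain method of Csikvári and Lin [5], including their separate treatment of leaves. Theorem 2(a) rests on a dimension-free exponential bound for the degrees of the MST (Proposition 2).

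## 2. Proof of Theorem 1

Two points of a nice set $S$ are adjacent in $\mathscr T(S)$ exactly when no chain of points of $S$ links them by steps all shorter than their distance. This gives the first two of the following standard facts. For the third, see [1], Lemma 4, and [10], Lemma 1.

- **(A)** If $S'\subset S$, an edge of $\mathscr T(S)$ with both ends in $S'$ is an edge of $\mathscr T(S')$.
- **(B)** For $S\neq\emptyset$, the number of edges of $\mathscr T(S)$ longer than $s$ is one less than the number of components of the graph joining points of $S$ at distance at most $s$.
- **(C)** All degrees are at most $K=K_d<\infty$. Adding a point to $S$ or $T$ changes $R(S,T)$ by at most $K$, provided the union stays nice.

All random point sets below are almost surely nice.

**LEMMA 1.** *Let $Q_1,\dots,Q_J$ be disjoint half-open cubes of side $s$, and let $S,T$ be disjoint subsets of $\bigcup Q_i$ with nice union. For $0<\varepsilon<1/2$, let $\partial$ be the set of points lying in some $Q_i$ within distance $\varepsilon s$ of its boundary. Then*
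$$\Big|R(S,T)-\sum_iR(S\cap Q_i,T\cap Q_i)\Big|\le J\lceil\sqrt d/\varepsilon\rceil^d+|(S\cup T)\cap\partial|.$$

**PROOF.** Let $c$ be the number of edges of $\mathscr T=\mathscr T(S\cup T)$ joining different cubes, and let $F$ be the union of the MSTs within the cubes. By (A), exactly $c$ edges of $\mathscr T$ lie outside $F$. As $F$ has no more edges than $\mathscr T$, at most $c$ edges of $F$ lie outside $\mathscr T$. So the left side is at most $c$.

Those of the $c$ edges that have length at most $\varepsilon s$ form a forest on $(S\cup T)\cap\partial$, so the second term bounds their number. Each $Q_i$ splits into $\lceil\sqrt d/\varepsilon\rceil^d$ cubes of diameter at most $\varepsilon s$, so by (B) the first term bounds the number of longer edges. □

In Lemma 2 and Proposition 1, $N$ runs through any sequence of positive numbers tending to infinity. We say that random vectors $W_N/N$ have *local rate* $J$ if, for each $y$, the upper and lower limits of $N^{-1}\log P(|W_N/N-y|<\delta)$ both tend to $-J(y)$ as $\delta\downarrow0$. Write $\Gamma^*(y)=\sup_u\{u\cdot y-\Gamma(u)\}$.

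The next lemma combines exponential approximation ([6], Section 4.2) with continuity of the Legendre transform [17]. It does not require the limit $\Gamma$ to be differentiable.

**LEMMA 2.** *Let $W_N$ be random vectors in $\mathbb R^3$. Suppose that for each $\ell\ge1$ they can be coupled with sums $W_N^\ell$ of $J_{N,\ell}$ independent copies of a vector $\xi_\ell$ having all exponential moments, where $J_{N,\ell}/N\to\gamma_\ell\in(0,\infty)$. Suppose also that for every $\lambda>0$,*
$$e_\ell(\lambda):=\limsup_NN^{-1}\log Ee^{\lambda|W_N-W_N^\ell|}\to0\qquad\text{as }\ell\to\infty.\tag{9}$$
*Put $\Gamma_\ell(u)=\gamma_\ell\log Ee^{u\cdot\xi_\ell}$. Then $\Gamma(u)=\lim_NN^{-1}\log Ee^{u\cdot W_N}$ exists, is finite and equals $\lim_\ell\Gamma_\ell(u)$. Moreover, $W_N/N$ has local rate $\Gamma^*$.*

**PROOF.** The functions $N^{-1}\log Ee^{u\cdot W_N}$ are convex and vanish at 0. By (9) and the Cauchy–Schwarz inequality, their upper limit is finite everywhere. They are therefore eventually uniformly bounded on each cube centered at 0, and every subsequence has a further subsequence converging to a finite convex function $\Gamma$.

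For $b>1$ and $b'=b/(b-1)$, Hölder's inequality gives
$$\Gamma_\ell(u)\le\frac{\Gamma(bu)}b+\frac{e_\ell(b'|u|)}{b'},\qquad\Gamma(u/b)\le\frac{\Gamma_\ell(u)}b+\frac{e_\ell(b'|u|)}{b'}.$$
Letting $\ell\to\infty$ and then $b\downarrow1$ shows that $\Gamma_\ell\to\Gamma$ pointwise, and hence locally uniformly. In particular, $\Gamma$ does not depend on the subsequence.

The upper bound in the local rate follows from
$$P(|W_N/N-y|<\delta)\le e^{-N(u\cdot y-\delta|u|)}Ee^{u\cdot W_N}.$$
For the lower bound, assume $\Gamma^*(y)<\infty$ and fix $\delta>0$. Put $\lambda=(\Gamma^*(y)+2)/\delta$ and $\eta_\ell=\sup_{|u|\le\lambda}|\Gamma_\ell(u)-\Gamma(u)|$. Take $\ell$ so large that $\eta_\ell<1$ and $e_\ell(\lambda)<1$.

The function $u\cdot y-\Gamma_\ell(u)-\delta|u|$ is zero at 0 and negative for $|u|=\lambda$. So its maximum over $|u|\le\lambda$ is attained at an interior point $u_\ell$. With $y_\ell=\nabla\Gamma_\ell(u_\ell)$, the first-order condition gives $|y-y_\ell|\le\delta$ and $u_\ell\cdot(y-y_\ell)=\delta|u_\ell|\ge0$. Hence
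$$\Gamma_\ell^*(y_\ell)=u_\ell\cdot y_\ell-\Gamma_\ell(u_\ell)\le\Gamma^*(y)+\eta_\ell.$$
By Cramér's theorem ([6], Theorem 2.2.30), $W_N^\ell/N$ satisfies the large deviation principle with rate $\Gamma_\ell^*$. Thus
$$\liminf N^{-1}\log P(|W_N^\ell/N-y|<2\delta)\ge-\Gamma^*(y)-\eta_\ell.$$
By Markov's inequality,
$$\limsup N^{-1}\log P(|W_N-W_N^\ell|\ge\delta N)\le e_\ell(\lambda)-\lambda\delta<-\Gamma^*(y)-1.$$
The second probability is negligible beside the first. Letting $\ell\to\infty$, we obtain $\liminf N^{-1}\log P(|W_N/N-y|<3\delta)\ge-\Gamma^*(y)$. □

Write $W(S,T)=(R(S,T),|S|,|T|)$ and $u=(\theta,s_1,s_2)$.

**PROPOSITION 1.** (a) *The limit (3) exists. For fixed $\theta$ it is Lipschitz and homogeneous of degree one in $(\alpha,\beta)$, and it lies between $e^{-|\theta|}(\alpha+\beta)$ and $e^{|\theta|}(\alpha+\beta)$.*

(b) *Let $\mathscr P_N,\mathscr Q_N$ be independent Poisson processes with intensity functions $N\varphi_N,N\psi_N$, where $\varphi_N\to\varphi$ and $\psi_N\to\psi$ in $L^1(\mathbb R^d)$. Then $W(\mathscr P_N,\mathscr Q_N)/N$ has local rate $\Gamma^*$, where*
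$$\Gamma(u)=\int\big[\Psi_d(\theta,e^{s_1}\varphi,e^{s_2}\psi)-\varphi-\psi\big]\,dx.\tag{10}$$

**PROOF.** Let $z_k=EZ(\mathscr T_k;\theta,\alpha,\beta)$, with $z_0=1$, and put $G(\theta,\alpha,\beta)=\log\sum_kz_k/k!$. Let $\mathscr P,\mathscr Q$ be independent homogeneous Poisson processes in a cube, with mean sizes $\alpha,\beta$. Conditioning on the total number of points and using the invariance of the MST under translation and scaling, we get
$$\log Ee^{u\cdot W(\mathscr P,\mathscr Q)}=G(\theta,\alpha e^{s_1},\beta e^{s_2})-\alpha-\beta.\tag{11}$$
Increasing $\alpha$ by $\varepsilon$ adds an independent Poisson($\varepsilon$) number of points. So (C) and (11) give
$$\varepsilon e^{-K|\theta|}\le G(\theta,\alpha+\varepsilon,\beta)-G(\theta,\alpha,\beta)\le\varepsilon e^{K|\theta|},\tag{12}$$
and likewise for $\beta$.

We first verify the hypotheses of Lemma 2 for $W_N=W(\mathscr P_N,\mathscr Q_N)$. Given $\ell$, put $\varepsilon=1/(3\ell)$. Choose cubes $C_1,\dots,C_b$ of a grid and nonnegative functions $\varphi^\ell,\psi^\ell$, constant on each $C_i$ and zero elsewhere, such that
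$$\|\varphi-\varphi^\ell\|_1+\|\psi-\psi^\ell\|_1\le\varepsilon.$$
Choose any $L=L_\ell\ge\ell b\lceil\sqrt d/\varepsilon\rceil^d$ and set $j=\lceil(N/L)^{1/d}\rceil$, so that $Lj^d/N\to1$.

Let $\mathscr P',\mathscr Q'$ be independent Poisson processes with intensities $Lj^d\varphi^\ell$ and $Lj^d\psi^\ell$. Realize $\mathscr P_N$ and $\mathscr P'$ by projecting the points of one unit Poisson process on $\mathbb R^d\times[0,\infty)$ that lie under the two intensity graphs. Do the same, independently, for $\mathscr Q_N$ and $\mathscr Q'$. The total size $\Pi_1$ of the two symmetric differences is then Poisson, with mean at most $(\varepsilon+o(1))N$.

Divide each $C_i$ into $j^d$ equal subcubes, and let $W_N^\ell$ be the sum of $W(\mathscr P'\cap Q,\mathscr Q'\cap Q)$ over all subcubes $Q$. Form groups consisting of one subcube from each $C_i$. This writes $W_N^\ell$ as a sum of $j^d$ independent copies of a vector whose law does not depend on $N$. With $\alpha_i=\int_{C_i}\varphi^\ell$ and $\beta_i=\int_{C_i}\psi^\ell$, (11) gives
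$$\Gamma_\ell(u)=\sum_{i=1}^b\big[L^{-1}G(\theta,L\alpha_ie^{s_1},L\beta_ie^{s_2})-\alpha_i-\beta_i\big].\tag{13}$$
By (C) and Lemma 1,
$$|W_N-W_N^\ell|\le(K+1)\Pi_1+\Pi_2+Lj^d/\ell,$$
where $\Pi_2$ counts the points of $\mathscr P'\cup\mathscr Q'$ in the boundary layers of the subcubes. It is Poisson with mean at most $2d\varepsilon Lj^d\int(\varphi^\ell+\psi^\ell)$. The Cauchy–Schwarz inequality now gives $e_\ell(\lambda)=O(1/\ell)$ for each $\lambda$. So Lemma 2 applies, and it remains to identify $\Gamma$.

Take first $\varphi_N=\alpha\mathbf 1_{[0,1]^d}$ and $\psi_N=\beta\mathbf 1_{[0,1]^d}$. By (11) and Lemma 2, the limit
$$\Psi(\theta,\alpha,\beta)=\lim_{L\to\infty}L^{-1}G(\theta,L\alpha,L\beta)$$
exists. It is homogeneous by its definition and Lipschitz by (12). It obeys the bounds in (a) because $0\le R(\omega)\le k$ on a tree with $k$ vertices.

Return to general $\varphi,\psi$ and fix $u$. We are free to choose $L_\ell$ so large that (13) is within $1/\ell$ of
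$$\sum_i\big[\Psi(\theta,\alpha_ie^{s_1},\beta_ie^{s_2})-\alpha_i-\beta_i\big]=\int\big[\Psi(\theta,e^{s_1}\varphi^\ell,e^{s_2}\psi^\ell)-\varphi^\ell-\psi^\ell\big]\,dx.$$
Letting $\ell\to\infty$ and using the Lipschitz property gives (10) with $\Psi$ in place of $\Psi_d$.

Finally we show that $z_k^{1/k}\to\Psi=\Psi(\theta,\alpha,\beta)$. We may assume $\alpha+\beta>0$, so that $\Psi>0$. Define an integer variable $\zeta_L$ by
$$P(\zeta_L=i)=e^{-G(\theta,L\alpha,L\beta)}L^iz_i/i!.$$
Then $L^{-1}\log Ee^{s\zeta_L}\to(e^s-1)\Psi$ for all real $s$, so $\zeta_L/L\to\Psi$ in probability by Chernoff's bound. Taking $L=k/\Psi$, we find integers $i=k+o(k)$ with $P(\zeta_L=i)=e^{o(k)}$. Stirling's formula yields
$$\log z_i=k+i\log\frac{i}{eL}+o(k)=k\log\Psi+o(k).$$
By (C), $|\log(z_{k+1}/z_k)|$ is bounded in $k$. Hence $\log z_k=k\log\Psi+o(k)$. □

**PROOF OF THEOREM 1.** Let $M,M'$ be Poisson variables with means $m,n$, independent of each other and of the observations. Set $W_N=W(\mathscr X_M,\mathscr Y_{M'})$. Proposition 1 applies with $\varphi=pf$ and $\psi=qg$. By (C),
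$$|R(\mathscr X_M,\mathscr Y_{M'})-R_{m,n}|\le K(|M-m|+|M'-n|).$$
The pair $(M,M')/N$ is independent of $R_{m,n}$ and tends to $(p,q)$ in probability. So for $y=(t,p,q)$, $\delta>0$ and large $N$,
$$\tfrac12P(|R_{m,n}/N-t|<\delta/2)\le P(|W_N/N-y|<\delta)\le P\big(|R_{m,n}/N-t|<(4K+1)\delta\big).$$
Therefore $R_{m,n}/N$ has local rate $t\mapsto\Gamma^*(t,p,q)$. This gives the lower bound in (6) with that rate. Since $R_{m,n}/N\in[0,1]$, a finite covering gives the upper bound.

To compute the rate, let $A(\theta,h)$ be the integral in (5), and substitute $s_1=c+qh$, $s_2=c-ph$. By homogeneity,
$$\Gamma(\theta,s_1,s_2)-ps_1-qs_2=e^cA(\theta,h)-1-c.$$
The infimum over $c$ is $\log A(\theta,h)$, so the infimum over $(s_1,s_2)$ is $\Lambda_d(\theta)$. Hence $\Gamma^*(t,p,q)=I_d(t)$, which proves (6).

As a partial infimum of a convex function, $\Lambda_d$ is convex. Since $pe^{qh}+qe^{-ph}\ge1$, with equality at $h=0$, Proposition 1(a) gives $|\Lambda_d(\theta)|\le|\theta|$. Varadhan's lemma ([6], Theorem 4.3.1) and convex duality now yield
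$$N^{-1}\log Ee^{\theta R_{m,n}}\to\sup_t\{\theta t-I_d(t)\}=\Lambda_d(\theta).\qquad\square$$

## 3. Proof of Theorem 2

By Theorem 1, it is enough to estimate $\Psi_d$, which involves only uniform samples. Let $U_1,\dots,U_k$ be the vertices of $\mathscr T_k$, let $D_x$ be the degree of $U_x$, and put
$$\Delta_{k,j}=\sum_{x=1}^k(D_x-j)_+.$$

**PROPOSITION 2.** *For all integers $d,j\ge1$, as $k\to\infty$ through even values,*
$$\limsup k^{-1}\log Ee^{\Delta_{k,j}/10}\le\varepsilon_j:=\tfrac12e^{-j/6}+\tfrac18e^{-j/32}.$$

**PROOF.** Choose $s=s_k$ so that a ball of radius $s$ has volume $j/(4k)$. Call a pair of points *short* if their distance is at most $s$, and *long* otherwise. Let $L$ be the number of long edges of $\mathscr T_k$.

Root the tree at $U_1$. If $U_x$ has at least $j$ children joined to it by short edges, let $A_x$ be the set of their indices. Otherwise let $A_x=\emptyset$. Put $S=\sum_x|A_x|$. A vertex has at most one parent, so $(D_x-j)_+$ is at most $|A_x|$ plus the number of long edges from $U_x$ to its children. Thus
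$$\Delta_{k,j}\le S+L.\tag{14}$$

*Short edges.* Fix a possible value of the family $(A_x)$. The pairs $\{x,y\}$ with $y\in A_x$ are distinct edges of a forest on $\{1,\dots,k\}$. Integrating out one leaf at a time shows that they are all short with probability at most $(j/4k)^{\sum|A_x|}$. Now sum over all families in which each set is empty or has at least $j$ elements. With $c=e^{1/5}/4<1$, this gives
$$Ee^{S/5}\le\Big(1+\sum_{i\ge j}\binom ki\Big(\frac{cj}k\Big)^i\Big)^k\le\exp(kc^je^j)\le\exp(ke^{-j/6}),\tag{15}$$
because $\log4-6/5>1/6$.

*Long edges.* Let $H=\{y\colon|y|\le s,\ y_1>0\}$. This half-ball has volume $\gamma/k$, where $\gamma=j/8$. In each component of the graph of short pairs, take a point $U_x$ with largest first coordinate. Then $U_x+H$ contains no sample point. By (B), $L$ is at most the number of indices $x$ with this property.

Let $V_i$ be the set of $y\in[s,1-s]^d$ for which $y+H$ contains none of $U_1,\dots,U_i$, and let $v_i$ be $k$ times its volume. We need a bound on $v_{k/2}$ of the kind supplied by Finner's inequality [8], and we derive it directly.

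Given $U_1,\dots,U_i$, the difference $v_i-v_{i+1}$ lies in $[0,\gamma]$ and has mean $\gamma v_i/k$. By convexity of the exponential, for $\lambda\ge0$,
$$E[e^{\lambda v_{i+1}}\mid U_1,\dots,U_i]\le e^{\lambda v_i}\Big(1-\frac{v_i}k(1-e^{-\lambda\gamma})\Big)\le e^{\lambda'v_i},\qquad\lambda'=\lambda-\frac{1-e^{-\lambda\gamma}}k.$$
Here $\lambda'\ge0$ once $k\ge\gamma$. Apply the inequality $e^{-w\gamma/k}\le1-w(1-e^{-\gamma/k})$, valid for $0\le w\le1$, with $w=1-e^{-\lambda\gamma}$. It gives
$$e^{\lambda'\gamma}-1\le(e^{\lambda\gamma}-1)e^{-\gamma/k}.$$
Start from $\lambda=1/4$ and iterate $k/2$ times. Since $v_0\le k$, we get $Ee^{v_{k/2}/4}\le e^{\lambda_0k}$, where
$$\lambda_0\gamma\le(e^{\gamma/4}-1)e^{-\gamma/2}\le\tfrac14\gamma e^{-\gamma/4}.$$
So $\lambda_0\le\frac14e^{-j/32}$.

Let $L_1$ count the indices $x>k/2$ for which $U_x$ lies in $V_{k/2}$ or outside $[s,1-s]^d$. Define $L_2$ in the same way with the two halves of the sample exchanged. Then $L\le L_1+L_2$. Given the first half, $L_1$ is binomial with $k/2$ trials and success probability at most $v_{k/2}/k+2ds$. Since $e^{2/5}-1<1/2$ and $s\to0$, the Cauchy–Schwarz inequality gives
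$$Ee^{L/5}\le Ee^{2L_1/5}\le E\exp\big(v_{k/2}/4+dsk/2\big)\le\exp\big(\tfrac14ke^{-j/32}+o(k)\big).\tag{16}$$
One more use of the Cauchy–Schwarz inequality, with (14)–(16), completes the proof. □

**PROOF OF THEOREM 2(a).** Let $0<|\theta|\le1/20$ and $a\in[0,1]$. Then $Z(\mathscr T_k;\theta,a,1-a)$ is the mean of $e^{\theta R(\omega)}$ when the vertices independently receive label 1 with probability $a$. Changing the label of $U_x$ changes $R(\omega)$ by at most $D_x$. So when the labels are revealed in turn, the $x$th martingale increment lies, conditionally, in an interval of length $D_x$.

Hoeffding's lemma states that a centered variable $\xi$ with values in an interval of length $D$ has $\log Ee^{\theta\xi}\le\theta^2D^2/8$. Trivially, also $\log Ee^{\theta\xi}\le|\theta|D$. With $J=\lceil8/|\theta|\rceil$, it follows that
$$\log Z(\mathscr T_k;\theta,a,1-a)\le2a(1-a)(k-1)\theta+\frac{\theta^2}8\sum_x\min(D_x^2,JD_x).$$
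For integers $D\ge0$, the quantity $D+2\sum_{j=1}^{J-1}(D-j)_+$ equals $D^2$ if $D\le J$, and is at least $JD$ otherwise. Since $\sum_xD_x\le2k$, the last term of the display is at most
$$\frac{\theta^2k}4+w\sum_{j=1}^{J-1}\frac{\Delta_{k,j}}{10},\qquad w=\frac{5\theta^2}2.$$
Now $(J-1)w\le20|\theta|\le1$, so Hölder's inequality gives
$$E\exp\Big(w\sum_{j<J}\Delta_{k,j}/10\Big)\le\prod_{j<J}\big(Ee^{\Delta_{k,j}/10}\big)^w.$$
By Proposition 2 and the bound $\sum_j\varepsilon_j\le3+4=7$,
$$\log\Psi_d(\theta,a,1-a)\le2a(1-a)\theta+\theta^2/4+7w\le2a(1-a)\theta+18\theta^2.\tag{17}$$

Let $\phi$ and $a=a(x)$ be as in Remark 2, so that
$$\int\phi=1,\qquad\int a\phi=p,\qquad\int2a(1-a)\phi=\rho.\tag{18}$$
Take $h=0$ in (5). Homogeneity, (17) and Hoeffding's lemma give
$$\Lambda_d(\theta)\le18\theta^2+\log\int e^{2a(1-a)\theta}\phi\,dx\le\rho\theta+20\theta^2.$$
For $|\theta|>1/20$, Theorem 1 and the bound $|R_{m,n}/N-\rho|\le1$ give $\Lambda_d(\theta)\le\rho\theta+|\theta|\le\rho\theta+20\theta^2$ as well. Choosing $\theta=(t-\rho)/40$ in (5) proves that $I_d(t)\ge(t-\rho)^2/80$. Then (7) follows from (6). □

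For part (b) we use Markov labelings, as in [5]. Let $(\mu_{ij})$ be a symmetric, strictly positive probability distribution on $\{1,2\}^2$ with marginals $(\pi_i)$. On any tree, label a root according to $\pi$ and proceed outward with transition probabilities $P_{ij}=\mu_{ij}/\pi_i$. Whichever root is chosen, the labeling has law
$$\nu(\omega)=\prod_x\pi_{\omega(x)}\prod_{\text{edges }xy}\frac{\mu_{\omega(x)\omega(y)}}{\pi_{\omega(x)}\pi_{\omega(y)}}.\tag{19}$$
Each vertex label has law $\pi$, and the pair of labels on each edge has law $\mu$.

**LEMMA 3.** *We have $\Psi_d(\theta,\alpha,\beta)\ge\Psi_1(\theta,\alpha,\beta)$. The inequality is strict if $d\ge2$, $\theta\ne0$, and $\alpha,\beta$ are positive and distinct.*

**PROOF.** If $\alpha\beta=0$, both sides equal $\alpha+\beta$. Otherwise put $w_1=\alpha$, $w_2=\beta$ and $M_{ij}=\sqrt{w_iw_j}\,e^{\theta\mathbf 1\{i\ne j\}}$. The largest eigenvalue of $M$ is $\Psi_1=\Psi_1(\theta,\alpha,\beta)$; let $v$ be its positive unit eigenvector. Take $\mu_{ij}=v_iM_{ij}v_j/\Psi_1$, so that $\pi_i=v_i^2$, and put $\chi_i=\log(v_i/\sqrt{w_i})$. For a tree $\mathscr T$ with $k\ge3$ vertices, substitution in (19) gives
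$$Z(\mathscr T;\theta,\alpha,\beta)=\Psi_1^{k-1}E_\nu\exp\Big(\sum_x(D_x-2)\chi_{\omega(x)}\Big).$$

Given the labels of all other vertices, the labels of the leaves are independent, each distributed as a row of $(P_{ij})$. Set
$$\eta=\min_i\Big(\log\sum_jP_{ij}e^{-\chi_j}+\sum_jP_{ij}\chi_j\Big)\ge0.$$
Average over the leaves first, and then apply Jensen's inequality. Since $\sum_x(D_x-2)=-2$, a tree with $l$ leaves satisfies
$$Z(\mathscr T;\theta,\alpha,\beta)\ge\Psi_1^{k-1}\exp\Big(\eta l-2\sum_i\pi_i\chi_i\Big).\tag{20}$$
This proves that $\Psi_d\ge\Psi_1$.

We have $\eta>0$ unless $\chi_1=\chi_2$. In that case $(\sqrt\alpha,\sqrt\beta)$ is an eigenvector of $M$, which forces $(\alpha-\beta)(1-e^\theta)=0$. By (20) and Jensen's inequality, it remains to show that for $d\ge2$ the expected number of leaves of $\mathscr T_k$ is of order $k$ (compare [15]).

Let $b=k^{-1/d}$, and take three unit vectors $y_1,y_2,y_3$ at mutual angles of $120^\circ$. With probability bounded away from zero as $k\to\infty$, exactly three other sample points lie within $3b$ of $U_1$, one within $b/10$ of each $U_1+by_i$. All three then have $U_1$ as nearest neighbor, so $D_1\ge3$. A tree has more leaves than vertices of degree at least 3, and the claim follows. □

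**LEMMA 4.** *If $0<a<1$ and $|\varepsilon|\le a(1-a)$, then*
$$\Psi_1(\theta,\alpha,\beta)\ge\Big(\frac\alpha a\Big)^a\Big(\frac\beta{1-a}\Big)^{1-a}\exp\big(2a(1-a)(1+\varepsilon)\theta-\varepsilon^2\big).$$

**PROOF.** We may assume $\alpha\beta>0$. Take $\pi=(a,1-a)$ and $\mu_{12}=\mu_{21}=a(1-a)(1+\varepsilon)$. This determines a strictly positive $\mu$, and
$$\sum_{i,j}\mu_{ij}\log\frac{\mu_{ij}}{\pi_i\pi_j}\le\sum_{i,j}\frac{(\mu_{ij}-\pi_i\pi_j)^2}{\pi_i\pi_j}=\varepsilon^2.$$
On a path with $k$ vertices, Jensen's inequality and (19) give
$$\begin{aligned}\log Z&\ge E_\nu\log\frac{\alpha^{n_1(\omega)}\beta^{n_2(\omega)}e^{\theta R(\omega)}}{\nu(\omega)}\\&\ge k\Big(a\log\frac\alpha a+(1-a)\log\frac\beta{1-a}\Big)+(k-1)(2\mu_{12}\theta-\varepsilon^2).\end{aligned}$$
Divide by $k$ and let $k\to\infty$. □

**PROOF OF THEOREM 2(b).** Lemma 3 gives $\Lambda_d\ge\Lambda_1$, and so $I_d\le I_1$.

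Let $|c|\le1$ and $a=a(x)$. Lemma 4 with $\varepsilon=ca(1-a)$ gives
$$\log\Psi_1\big(\theta,ae^{qh},(1-a)e^{-ph}\big)\ge h(a-p)+2a(1-a)\theta+(2c\theta-c^2)a^2(1-a)^2.$$
This also holds, with equality, where $a\in\{0,1\}$. Put $b=\int a^2(1-a)^2\phi$, so that $b\ge\rho^2/4$. By Jensen's inequality and (18),
$$\Lambda_1(\theta)\ge(\rho+2cb)\theta-c^2b\qquad\text{for all }\theta.$$
If $\rho>0$ and $|t-\rho|\le\rho^2/2$, we may take $c=(t-\rho)/(2b)$. Then $I_1(t)\le c^2b=(t-\rho)^2/(4b)\le(t-\rho)^2/\rho^2$. □

## 4. The error exponent

We first check that the permutation test is a runs test in the sense of Section 1. Let $C_N$ be the number of pairs of adjacent edges in the pooled MST. By [9], the permutation distribution of $R_{m,n}$ has mean $2mn/N$ and variance
$$\frac{2mn}{N(N-1)}\Big(\frac{2mn-N}N+\frac{(C_N-N+2)(N(N-1)-4mn+2)}{(N-2)(N-3)}\Big).$$
Since $C_N\le KN$, the variance is $O(N)$ uniformly in the data. By Chebyshev's inequality, the critical value at a fixed level is $2mn/N+O(\sqrt N)$, again uniformly.

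**PROOF OF THEOREM 3.** Put $\kappa=-\log\int f^pg^q$. The hypotheses and Hölder's inequality give $0<\kappa<\infty$. For $|\varepsilon|\le pq$, Lemma 4 with $a=p$ yields
$$\Psi_1(\theta,pe^{qh}f,qe^{-ph}g)\ge f^pg^q\exp\big(r(1+\varepsilon)\theta-\varepsilon^2\big).$$
Integrating and using Theorem 2(b), we obtain
$$I_d(r+r\varepsilon)\le I_1(r+r\varepsilon)\le\kappa+\varepsilon^2.\tag{21}$$
So the convex function $I_d$ is finite, and hence continuous, near $r$. By Theorem 2 it is nonnegative and vanishes at $\rho$, so it is nondecreasing on $[\rho,\infty)$.

For each $\delta>0$, the probability of accepting $H_0$ eventually lies between $P(R_{m,n}/N>r+\delta)$ and $P(R_{m,n}/N\ge r-\delta)$. Applying (6) and letting $\delta\downarrow0$ gives the stated limit.

The first two inequalities in (8) come from Theorem 2. For the third, use $I_1(\rho)=0$, convexity and (21). For small $\varepsilon>0$ they give
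$$I_1(r)\le\frac{r-\rho}{r-\rho+r\varepsilon}(\kappa+\varepsilon^2)<\kappa.$$

For the last assertion, let $\theta$ be a subgradient of $I_d$ at $r$, so that $I_d(r)=\theta r-\Lambda_d(\theta)$. Since $I_d(r)>0$ and $\Lambda_d(0)=0$, we have $\theta\ne0$. By Proposition 1(a), the integral in (5) is continuous in $h$ and tends to infinity as $|h|\to\infty$. So its infimum is attained at some $h$.

By hypothesis, $pe^{qh}f$ and $qe^{-ph}g$ are positive and distinct on a set of positive measure. Lemma 3 then gives $\Lambda_d(\theta)>\Lambda_1(\theta)$. Therefore $I_d(r)<\theta r-\Lambda_1(\theta)\le I_1(r)$. □

## 5. The rate function under the null hypothesis

**PROOF OF THEOREM 4.** If $f=g$, homogeneity reduces (5) to
$$\Lambda_d(\theta)=\inf_hF(\theta,h),\qquad F(\theta,h)=\log\Psi_d(\theta,pe^{qh},qe^{-ph}),$$
which does not involve $f$. By (3), $F$ is convex in $h$. If $p=1/2$ it is also even in $h$, so (4) gives $\Lambda_d(\theta)=\log((1+e^\theta)/2)$. The stated formula for $I_d$ is the Legendre transform of this function.

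In what follows, $O$-constants depend only on $d$ and $p$. We use a cumulant bound from [7], Chapter 9. If at most $k$ variables are bounded by 1 in absolute value and have a dependency graph with all degrees less than $D$, then the $i$th cumulant of their sum is at most $k(2D)^{i-1}i^{i-2}$ in absolute value.

Label the vertices of $\mathscr T_k$ independently, using label 1 with probability $a$, and put $r_a=2a(1-a)$. Given the tree, $R(\omega)$ is a sum of $k-1$ indicators with mean $r_a$. Adjacency of edges defines a dependency graph with degrees less than $2K$, and the indicators of adjacent edges have covariance $r_a(1-2r_a)/2$. Let $C_k$ be the number of pairs of adjacent edges. Summing the cumulant series gives, for small $\theta$ and uniformly in $a$ and the tree,
$$\log Z(\mathscr T_k;\theta,a,1-a)=(k-1)r_a\theta+\frac{\theta^2}2\big[(k-1)r_a(1-r_a)+C_kr_a(1-2r_a)\big]+O(k|\theta|^3).$$

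The bounded variables $C_k/k$ converge in probability to $1+\tau_d/2$; see the proof of Theorem 1 in [10]. By (A) and the degree bound, moving one point changes $C_k$ by $O(1)$. So Hoeffding's lemma, applied to martingale increments, gives $\log Ee^{\lambda C_k}=\lambda EC_k+O(k\lambda^2)$. Consequently
$$\log\Psi_d(\theta,a,1-a)=r_a\theta+\tfrac12v(a)\theta^2+O(|\theta|^3),$$
where
$$v(a)=r_a(1-r_a)+(1+\tau_d/2)\,r_a(1-2r_a).$$

Apply this with $a=pe^h/(pe^h+q)=p+pqh+O(h^2)$, and use homogeneity. For $|h|\le3|\theta|$ we get
$$F(\theta,h)=r\theta+\tfrac12pqh^2+2pq(q-p)h\theta+\tfrac12v(p)\theta^2+O(|\theta|^3).$$
The quadratic in $h$ is smallest at $h=-2(q-p)\theta$, and exceeds its minimum by at least $pq\theta^2/2$ at $h=\pm3|\theta|$. By convexity, for small $\theta$ the infimum of $F(\theta,\cdot)$ is attained in $|h|\le3|\theta|$. Since $(q-p)^2=1-2r$ and $v(p)-2r(1-2r)=\sigma_d^2$,
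$$\Lambda_d(\theta)=r\theta+\tfrac12\sigma_d^2\theta^2+O(|\theta|^3).$$

Finally, $\sigma_d^2\ge r^2>0$. For $t\ne r$ close to $r$, the concave function $\theta t-\Lambda_d(\theta)$ vanishes at 0 and is negative at $\theta=\pm3|t-r|/\sigma_d^2$. Its supremum is therefore attained between these two points, and it equals $(t-r)^2/(2\sigma_d^2)+O(|t-r|^3)$. □

## REFERENCES

[1] ALDOUS, D. and STEELE, J. M. (1992). Asymptotics for Euclidean minimal spanning trees on random points. *Probab. Theory Related Fields* **92** 247–258.

[2] ARIAS-CASTRO, E. and PELLETIER, B. (2016). On the consistency of the crossmatch test. *J. Statist. Plann. Inference* **171** 184–190.

[3] BHATTACHARYA, B. B. (2019). A general asymptotic framework for distribution-free graph-based two-sample tests. *J. Roy. Statist. Soc. Ser. B* **81** 575–602.

[4] BHATTACHARYA, B. B. (2020). Asymptotic distribution and detection thresholds for two-sample tests based on geometric graphs. *Ann. Statist.* **48** 2879–2903.

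[5] CSIKVÁRI, P. and LIN, Z. (2014). Graph homomorphisms between trees. *Electron. J. Combin.* **21**(4). arXiv:1307.6721.

[6] DEMBO, A. and ZEITOUNI, O. (1998). *Large Deviations Techniques and Applications*, 2nd ed. Springer, New York.

[7] FÉRAY, V., MÉLIOT, P.-L. and NIKEGHBALI, A. (2016). *Mod-φ Convergence: Normality Zones and Precise Deviations.* Springer, Cham.

[8] FINNER, H. (1992). A generalization of Hölder's inequality and some probability inequalities. *Ann. Probab.* **20** 1893–1901.

[9] FRIEDMAN, J. H. and RAFSKY, L. C. (1979). Multivariate generalizations of the Wald–Wolfowitz and Smirnov two-sample tests. *Ann. Statist.* **7** 697–717.

[10] HENZE, N. and PENROSE, M. D. (1999). On the multivariate runs test. *Ann. Statist.* **27** 290–298.

[11] McDIARMID, C. (1989). On the method of bounded differences. In *Surveys in Combinatorics* 148–188. Cambridge Univ. Press.

[12] SCHREIBER, T. and YUKICH, J. E. (2005). Large deviations for functionals of spatial point processes with applications to random packing and spatial graphs. *Stochastic Process. Appl.* **115** 1332–1356.

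[13] SEKEH, S. Y., NOSHAD, M., MOON, K. R. and HERO, A. O. (2019). Convergence rates for empirical estimation of binary classification bounds. *Entropy* **21** 1144. arXiv:1810.01015.

[14] SEPPÄLÄINEN, T. and YUKICH, J. E. (2001). Large deviation principles for Euclidean functionals and other nearly additive processes. *Probab. Theory Related Fields* **120** 309–345.

[15] STEELE, J. M., SHEPP, L. A. and EDDY, W. F. (1987). On the number of leaves of a Euclidean minimal spanning tree. *J. Appl. Probab.* **24** 809–826.

[16] WALD, A. and WOLFOWITZ, J. (1940). On a test whether two samples are from the same population. *Ann. Math. Statist.* **11** 147–162.

[17] WIJSMAN, R. A. (1966). Convergence of sequences of convex sets, cones and functions. II. *Trans. Amer. Math. Soc.* **123** 32–45.

[18] ZHU, S., CHEN, B., CHEN, Z. and YANG, P. (2021). Asymptotically optimal one- and two-sample testing with kernels. *IEEE Trans. Inform. Theory* **67** 2074–2092. arXiv:1908.10037.
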